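# Critical mass and persistence of equilibria in the mean field game of generalized replicator dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized replicator dynamic has been formally derived as the large discount limit of a mean field game (MFG) in which popular actions are cheaper to imitate. We study this MFG when players are patient. The horizon is infinite, or finite with zero terminal gain, and all long-run statements concern the former. In classical perfect foresight dynamics, patience selects the risk-dominant or potential-maximizing equilibrium. We prove that imitation replaces this selection with a critical mass. Suppose that the utility advantage of a set of new actions with share $m$ is at most $g(m)$, where $g$ is continuous and $g(m)/m$ is nondecreasing. If the initial share $m_0$ satisfies $\int_{m_0}^1 g(m)\,\mathrm{d}m/m\le0$, then the new actions gain no adopters, whatever the discount rate and the transition rate. If the advantage equals $g(m)$ and the integral is positive, then their complete takeover is a solution for all small discount rates. Consequently, every strict Nash equilibrium of a finite game absorbs a neighborhood that is independent of the discount rate. For potential games with a continuous symmetric kernel, we obtain a Lyapunov function. If in addition the transition rate is comparable to a power, every strict Nash equilibrium that is a strict local maximizer of the potential in the weak topology is stable, uniformly in the discount rate.

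## 1. Introduction

### 1.1 Background

A society that benefits from coordination can settle on several conventions, such as competing technologies or norms of resource use. In an evolutionary game model, players are myopic, and the initial condition determines the outcome. Forward-looking players may instead adopt a currently inferior action because they expect others to follow. The competition between history and expectations is a classical subject in economics [1].

The main mathematical answer comes from perfect foresight dynamics, where players can choose any action at exogenous Poisson times. A state is absorbing if all paths starting near it converge to it, and globally accessible if it is the limit of some path from every initial condition. Matsui and Matsuyama [2] showed that the risk-dominant equilibrium of a two-action coordination game is uniquely absorbing and globally accessible for small discount rates. The same holds for the unique maximizer of a potential [3] and for a $p$-dominant equilibrium with $p<1/2$ [4]; see also [5]. Thus, patient players can leave any other strict equilibrium. Adserà and Ray [6] showed that history regains control in a two-sector model with lagged externalities and no external diseconomies. Baldwin [7] studied forward-looking migration of replicator type between two regions.

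Yoshioka [8] introduced a different forward-looking model. It is a mean field game (MFG) whose switching cost is designed so that the generalized replicator dynamic (GRD) appears, heuristically and numerically, as the discount rate tends to infinity. Switching to a rare action is expensive under this cost. Stationary and quasi-static variants have since been proved well-posed for large discount rates [9,10].

The cost depends on the distribution of actions, so this MFG is non-separable. Even for a potential utility, it is not covered by the theory of [3] or by the recent convergence theorem of Höfer [11] for discounted potential MFGs. To our knowledge, equilibrium selection has not been studied in this model.

### 1.2 Aim and contribution

We ask whether patience selects an equilibrium in the MFG of [8]. An unused action is never adopted in this model, so the question concerns small positive minorities. Can an arbitrarily small minority with a better convention take over, provided that players are patient enough?

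We proceed in three steps:

Step 1: To prove existence and estimate the value of the opportunity to imitate (**Section 2**)

Step 2: To determine the minority share needed for a takeover (**Section 3**)

Step 3: To treat continuous potential games, in which no utility gap separates a convention from nearby actions (**Section 4**)

First, we derive a differential inequality that holds for every solution. It needs neither monotonicity nor a potential, and it controls imitation among arbitrarily many actions.

Second, we obtain an integral criterion for lock-in (**Proposition 3**, the main result). It applies when the advantage of the minority is bounded by a continuous function $g$ of its share with $g(m)/m$ nondecreasing. It involves neither the discount rate nor the transition rate, and it is exact when the advantage equals $g$. For example, if myopic players in a two-action matrix coordination game need a share above $1/2$ to overturn a convention, patient players need a share above $0.203\ldots$. In every finite game, all strict Nash equilibria remain absorbing as the discount rate vanishes, in contrast to [2–4].

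Third, for continuous symmetric kernels, we show that all long-run limit points are rest points of the GRD. This is a counterpart of [11] for the present non-separable model. For transition rates comparable to a power, we then prove stability, uniformly in the discount rate, of strict Nash equilibria that strictly and locally maximize the potential. For these states, this extends the weak-topology stability theory of myopic imitation [12,13] to all discount rates.

**Section 5** concludes the paper, and the **Appendices** contain the proofs.

## 2. Mean field game

### 2.1 Notations

The action space $\Omega$ is a compact subset of $[0,1]$, such as the whole interval or a finite set. We write $\mathcal P(\Omega)$ for its Borel probability measures, $\|\cdot\|$ for the total variation norm, and $(a)_+=\max\{a,0\}$. A dot denotes a time derivative. Integrals against measures are over $\Omega$ unless indicated.

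The utility $U:\Omega\times\mathcal P(\Omega)\to\mathbb R$ is Borel in its first argument and satisfies, for some $K>0$,

$$|U(x,\mu)|\le K,\qquad |U(x,\mu)-U(x,\nu)|\le K\|\mu-\nu\|. \tag{1}$$

We also assume that $U(x,\mu_n)\to U(x,\mu)$ whenever $\mu_n\to\mu$ on every Borel set. This is used only to construct solutions. All these conditions hold for

$$U(x,\mu)=\int f(x,y)\,\mu(\mathrm dy) \tag{2}$$

with a bounded Borel kernel $f$. We set $\Delta=\sup_{x,z,\mu}|U(z,\mu)-U(x,\mu)|\le2K$. An action $x^*$, with point mass $\mu^*$, is a strict Nash equilibrium if $U(z,\mu^*)<U(x^*,\mu^*)$ for all $z\neq x^*$.

As in [8], the transition rate $C:\mathbb R\to[0,\infty)$ is locally Lipschitz continuous, zero on $(-\infty,0]$, and strictly increasing on $[0,\infty)$. We set

$$\hat C(a)=C(a)-C(-a),\qquad F(a)=\int_0^aC(s)\,\mathrm ds,\qquad L=C(4K).$$

The function $F$ is convex and continuously differentiable. For all real $a,b$,

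$$F(a)\le aC(a),\qquad F(a)-F(b)\ge C(b)(a-b). \tag{3}$$

### 2.2 Optimality equations

Fix a discount rate $\delta>0$, a horizon $T\in(0,\infty]$, and $\mu_0\in\mathcal P(\Omega)$. A player at $x$ switches to $\mathrm dz$ at the rate $C(\Phi(t,z)-\Phi(t,x))\,\mu_t(\mathrm dz)$, where $\Phi$ is the value function. Write $\mu_t=p_t\mu_0$ with $p_0=1$. The MFG of [8] consists of the Fokker–Planck equation

$$\partial_tp_t(x)=p_t(x)\,r(t,x),\qquad r(t,x)=\int\hat C\big(\Phi(t,x)-\Phi(t,y)\big)\mu_t(\mathrm dy), \tag{4}$$

and the Hamilton–Jacobi–Bellman equation

$$-\partial_t\Phi(t,x)=-\delta\Phi(t,x)+H(t,x)+\delta U(x,\mu_t),\qquad H(t,x)=\int F\big(\Phi(t,y)-\Phi(t,x)\big)\mu_t(\mathrm dy). \tag{5}$$

The term $H$ is the value of the opportunity to imitate. Replacing $\Phi$ with $U$ in (4) gives the GRD, which is the classical replicator dynamic when $C(a)=(a)_+$.

We take (4)–(5) as the definition of the model. In a *solution*, $\mu_t$ is a probability measure, $\Phi$ is bounded, and $p,\Phi$ are Borel in $x$ and continuously differentiable in $t$. If $T<\infty$, we require $\Phi(T,\cdot)=0$. Because $r$ is bounded, $\mu_t$ and $\mu_0$ have the same null sets.

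***Proposition 1 (Existence)***

*The system (4)–(5) has a solution for every $\delta>0$, $T\in(0,\infty]$, and $\mu_0\in\mathcal P(\Omega)$.*

We do not assume that the solution is unique.

### 2.3 A priori estimates

Fix a solution and a nonempty set $A\subset\Omega$. Consider a fictitious action that always earns the lowest utility in $A$, namely $u_A(t)=\inf_{x\in A}U(x,\mu_t)$. Its value $\phi$ satisfies

$$-\dot\phi=-\delta\phi+\int F\big(\Phi(t,y)-\phi\big)\mu_t(\mathrm dy)+\delta u_A, \tag{6}$$

with $\phi(T)=0$ if $T<\infty$. We call $w=\Phi-\phi$ the *value relative to $A$*. For a Borel set $B$ with $\mu_0(B)>0$, we define $m=\mu_t(B)$ and

$$h=\int_BF(w)\,\mathrm d\mu_t,\quad R=\int_BC(w)\,\mathrm d\mu_t,\quad S=\int_B\int_{\Omega\setminus B}C\big(w(z)-w(y)\big)\mu_t(\mathrm dy)\mu_t(\mathrm dz). \tag{7}$$

Thus, $S$ is the gross flow of players into $B$. We often omit the argument $t$.

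***Proposition 2 (Estimates of the imitation value)***

*Equation (6) has a bounded solution. For any such solution, the following statements hold.*

*(a) We have $|w|\le\Delta$ on $\Omega$ and $w\ge0$ on $A$.*

*(b) At any time when $U(\cdot,\mu_t)-u_A(t)\le\kappa$ on $B$, where $\kappa\in\mathbb R$, we have*

$$\dot h\ge\delta h+(h-\delta\kappa)R+\frac{hS}{m}. \tag{8}$$

*(c) For all $t$ and $x,z\in\Omega$,*

$$\int F(w)\,\mathrm d\mu_t\le\delta\Delta,\qquad H(t,x)\le\delta\Delta,\qquad|\Phi(t,z)-\Phi(t,x)|\le\Delta. \tag{9}$$

## 3. Critical mass

### 3.1 Formulation

Partition $\Omega$ into Borel sets $A$ (incumbent actions) and $B$ (new actions). Set $m_t=\mu_t(B)$ and assume $0<m_0<1$.

We call $g:[0,1]\to\mathbb R$ *admissible* if it is continuous and $g(m)/m$ is nondecreasing on $(0,1]$. Every continuous convex function with $g(0)\le0$ is admissible. We define

$$J(m)=\int_m^1\frac{g(s)}{s}\,\mathrm ds. \tag{10}$$

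### 3.2 Lock-in and takeover

***Proposition 3 (Critical mass)***

*Let $g$ be admissible.*

*(a) Assume that $U(z,\mu)-U(x,\mu)\le g(\mu(B))$ for all $x\in A$, $z\in B$, and $\mu\in\mathcal P(\Omega)$, and that $J(m_0)\le0$. Then, for all $\delta>0$ and $T\in(0,\infty]$, every solution has $S\equiv0$. In particular, $m_t$ is nonincreasing. If also $T=\infty$ and $g<0$ on $[0,m_0]$, then $m_t\to0$ exponentially.*

*(b) Assume that $U(z,\mu)-U(x,\mu)\ge g(\mu(B))$ for all $x\in A$, $z\in B$, and $\mu\in\mathcal P(\Omega)$, and that $J(m_0)>0$. Assume also that each $U(\cdot,\mu)$ is constant on $B$, as is the case when $B$ is a single action. If $T=\infty$ and*

$$0<\delta\le\frac1{g(1)}\,F\!\left(\frac{m_0J(m_0)}{2(1-m_0)}\right), \tag{11}$$

*then there is a solution along which $m_t$ increases to $1$.*

Part (a) places no further restriction on the interactions within $A$ or within $B$. It therefore also excludes takeovers that pass through intermediate new actions or cycle among them. The two parts match when the advantage equals $g$.

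***Corollary 1 (Exact threshold)***

*Assume that $U(z,\mu)-U(x,\mu)=g(\mu(B))$ for all $x\in A$, $z\in B$, and $\mu$, where $g$ is admissible. Let $T=\infty$. A solution with $m_t\to1$ exists for some $\delta>0$ if and only if $J(m_0)>0$. For $g(m)=k(m-m^*)$ with $k>0$ and $m^*\in(0,1)$, this condition is $m_0>\ell(m^*)$, where $\ell=\ell(m^*)$ is the unique root in $(0,1)$ of*

$$\ell=\exp\left(-\frac{1-\ell}{m^*}\right). \tag{12}$$

The GRD leads to a takeover exactly when $m_0>m^*$. **Table 1** compares the two thresholds. Patience can lower the required share greatly, but not to zero.

**Table 1.** Myopic threshold $m^*$ and critical mass $\ell(m^*)$.

| $m^*$ | $2/3$ | $1/2$ | $1/3$ | $1/5$ | $1/10$ |
|---|---|---|---|---|---|
| $\ell(m^*)$ | $0.417$ | $0.203$ | $0.0595$ | $0.00698$ | $4.54\times10^{-5}$ |

***Corollary 2 (No selection among strict equilibria)***

*Let $\Omega$ be finite, $T=\infty$, and $x^*$ be a strict Nash equilibrium. There is $\varepsilon>0$, independent of $\delta$ and $C$, such that $\mu_t(\{x^*\})$ is nondecreasing and tends to $1$ for every solution with $\mu_0(\{x^*\})\ge1-\varepsilon$.*

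If a finite game has two strict equilibria, then no state is accessible from all fully supported initial conditions. This remains true when $\delta$ may depend on the initial condition.

### 3.3 Discussion

The weight $1/s$ in (10) can be understood in the setting of **Corollary 1**. Let $v$ be the value of $B$ minus that of $A$. While $v>0$, the MFG reads

$$\dot m=m(1-m)C(v),\qquad\dot v=\delta v-\delta g(m)+mF(v),$$

and hence

$$\frac{\mathrm d}{\mathrm dm}\big[(1-m)F(v)\big]=\delta\,\frac{v-g(m)}{m}. \tag{13}$$

The term $mF(v)$ represents free riding: a player who stays in $A$ can imitate cheaply once $B$ is popular. This limits the reward for moving early. Meanwhile, early movers suffer losses throughout the slow initial growth of $B$.

For affine $g$, risk dominance of $B$ means $\int_0^1g(s)\,\mathrm ds>0$. The weighted integral $J(m)$ instead tends to $-\infty$ as $m\to0$ whenever $g(0)<0$.

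Strictness is needed in **Corollary 2**. With two actions and $g(m)=m(m-1/3)$, the state $m=0$ is asymptotically stable under the GRD. However, $J>0$ on $(0,1)$, so every minority can take over when $\delta$ is small enough.

## 4. Potential games and applications

For a continuous utility on $[0,1]$, actions near a strict equilibrium are almost as good as the equilibrium itself. The proof of **Corollary 2** then does not apply. In **Sections 4.1 and 4.2**, we assume (2) with a continuous symmetric kernel $f$ and define the potential

$$W(\mu)=\frac12\iint f(x,y)\,\mu(\mathrm dx)\mu(\mathrm dy).$$

### 4.1 Lyapunov function

We set $Q(t)=\int H\,\mathrm d\mu_t$ and $\pi(t,x)=\mu_t(\{y:\Phi(t,y)\le\Phi(t,x)\})$.

***Proposition 4 (Lyapunov function)***

*For every solution, $\mathcal L=W(\mu_t)+Q/\delta$ satisfies*

$$\dot{\mathcal L}\ge Q+\frac1\delta\iint\pi(x)\,(CF)\big(\Phi(z)-\Phi(x)\big)\,\mu_t(\mathrm dz)\mu_t(\mathrm dx), \tag{14}$$

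*where $CF$ is the pointwise product. If $T=\infty$, then $W(\mu_t)$ converges to a limit that is at least $W(\mu_0)$. Moreover, every weak limit point $\mu$ of $\mu_t$ is a rest point of the GRD: $U(\cdot,\mu)$ is constant on the support of $\mu$.*

Combining the potential with a kinetic term follows [3,11]. The new issue is that players ignore the benefit they confer on those who imitate them. This leaves a remainder in the energy balance, which turns out to be nonnegative. It supplies the last term in (14), and the next proposition depends on that term.

### 4.2 Stability uniform in the discount rate

We assume that, for some $q\ge1$ and $c_1,c_2>0$,

$$c_1a^q\le C(a)\le c_2a^q\qquad(0\le a\le\Delta). \tag{15}$$

This covers the power, logarithmic, and both exponential rates in [8]. For $x^*\in\Omega$ with point mass $\mu^*$, we set $d(\mu)=\int|z-x^*|\,\mu(\mathrm dz)$. Weak convergence to $\mu^*$ is equivalent to $d\to0$.

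***Proposition 5 (Uniform stability)***

*Assume (15). Let $x^*$ be a strict Nash equilibrium such that $W(\mu)<W(\mu^*)$ whenever $0<d(\mu)\le\eta_0$, for some $\eta_0>0$. For every $\eta>0$, there is $\varepsilon>0$, independent of $\delta>0$ and $T\in(0,\infty]$, such that every solution with $d(\mu_0)\le\varepsilon$ satisfies $d(\mu_t)<\eta$ for all $t$.*

The initial measure may have a positive density on all of $[0,1]$, and $W$ may be much larger elsewhere than at $\mu^*$.

### 4.3 Applications

**Consensus.** The two potential games computed in [8] have $f(x,y)=\pm(x-y)^2$. **Proposition 4** applies to both at every discount rate. Now add an intrinsic preference to the consensus game on $[0,1]$:

$$f(x,y)=-(x-y)^2+V(x)+V(y), \tag{16}$$

where $V$ is twice continuously differentiable and $V''<2$. Every interior point with $V'(x^*)=0>V''(x^*)$ satisfies the conditions on $x^*$ in **Proposition 5** (**Section A.2**). Under (15), a population sufficiently concentrated near such a point remains near it, however patient the players are.

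**Energy-saving technology.** Let $B=[0,\bar X)$, with $0<\bar X<1$, be the levels of energy use that require a new technology, and let $A=[\bar X,1]$. With a network benefit $k>0$ and a bounded Borel net utility $V$, set

$$U(x,\mu)=V(x)+k\,\mu(B)\mathbf 1_B(x).$$

Suppose that the smallest private loss from adoption, $b=\inf_AV-\sup_BV$, lies in $(0,k)$. If $m_0\le\ell(b/k)$, then **Proposition 3** shows that no consistent expectation induces further adoption. The bound is exact if $V$ is constant on each of $A$ and $B$.

## 5. Conclusion

The cost that connects the MFG to replicator dynamics also changes the behavior of patient players. It removes the classical selection among strict equilibria of finite games and produces a critical mass independent of the transition rate. Under (15), strict Nash equilibria that strictly and locally maximize a continuous quadratic potential persist as well.

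Several questions remain open. The two parts of **Proposition 3** need not match when utilities vary within $A$ or $B$. **Proposition 4** does not show that the limit point is unique or is a Nash equilibrium. **Proposition 5** does not cover (16) with $V=0$, where all point masses have the same potential. We have also not treated nonzero terminal gains.

## Appendices

### A.1 Proofs

We repeatedly use the following maximum principle.

**(MP)** Let $D$ be a locally Lipschitz function of time that is bounded above, with $D(T)\le0$ if $T<\infty$. If $\dot D\ge\delta D$ almost everywhere on $\{D>0\}$, then $D\le0$.

Indeed, a positive value would grow at least exponentially, contradicting either the terminal condition or boundedness. All differentiations under integrals below are justified by locally uniform bounds on the time derivatives.

***Proof of Proposition 1***

Let $\mathcal K$ be the set of paths $\nu$ in $\mathcal P(\Omega)$ with $\nu_t\le e^{Lt}\mu_0$ and $\|\nu_t-\nu_s\|\le L|t-s|$. Identify $\nu_t$ with its density in $L^2(\mu_0)$, and use the topology of weak convergence at each time. Then $\mathcal K$ is a nonempty closed convex subset of a product of weakly compact sets, so it is compact. It is metrizable because $L^2(\mu_0)$ is separable and paths are determined at rational times.

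Consider functions $\Phi$ that are Borel in $x$, continuous in $t$, and bounded by $K$. For $\nu\in\mathcal K$, define

$$\Gamma_\nu\Phi(t,x)=\int_t^Te^{-(\delta+L)(s-t)}\left\{L\Phi(s,x)+\int F\big(\Phi(s,y)-\Phi(s,x)\big)\nu_s(\mathrm dy)+\delta U(x,\nu_s)\right\}\mathrm ds.$$

If $\Phi$ changes by $\xi$ within this class, the first two terms in braces change by

$$\Big(L-\int k\,\mathrm d\nu_s\Big)\xi(x)+\int k\xi\,\mathrm d\nu_s$$

for some function $k$ with $0\le k\le L$. This is at most $L\sup|\xi|$ in absolute value. Hence $\Gamma_\nu$ preserves the bound $K$ and is a contraction with constant $L/(\delta+L)$. Its fixed point $\Phi^\nu$ solves (5) for the path $\nu$.

The Picard iterates starting from zero converge uniformly in $(t,x,\nu)$. By induction, each iterate is continuous in $\nu$ at fixed $(t,x)$. This uses dominated convergence, the bound $\nu_s\le e^{Ls}\mu_0$, and the continuity assumption on $U$. Thus, $\nu^n\to\nu$ implies $\Phi^{\nu^n}\to\Phi^\nu$ pointwise.

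Next, solve (4) with $\Phi=\Phi^\nu$. Its kernel $a_t(x,y)=\hat C(\Phi(t,x)-\Phi(t,y))$ is antisymmetric and bounded by $L$. The local Picard solution is positive and conserves mass. It therefore satisfies $e^{-Lt}\le p_t\le e^{Lt}$, is global, and defines $\mu\in\mathcal K$. For two such kernels, Gronwall's inequality gives

$$\|\mu^n_t-\mu_t\|\le e^{2Lt}\int_0^t\iint|a^n_s-a_s|\,\mathrm d\mu_s\,\mathrm d\mu_s\,\mathrm ds.$$

The map $\nu\mapsto\mu$ is therefore continuous, and the Schauder–Tychonoff theorem provides a fixed point.

For later use, the same argument works if (4) is driven by a modification $\tilde\Phi^\nu$ of $\Phi^\nu$. It suffices that $\tilde\Phi^\nu$ be bounded by $2K$, Borel in $x$, continuous in $t$, and pointwise continuous in $\nu$.

□

***Proof of Proposition 2***

Let $M=\max\{K,\sup|\Phi|\}$. Equation (6) gives $\dot\phi\ge0$ when $\phi\ge M$, and $\dot\phi\le0$ when $\phi\le-M$. Its backward solution from the value zero thus stays in $[-M,M]$. For $T=\infty$, let the terminal time tend to infinity and use the Arzelà–Ascoli theorem.

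(a) Subtracting (6) from (5) gives

$$\partial_tw(z)=\delta w(z)-\delta\big(U(z,\mu_t)-u_A\big)+\int\big\{F(w(y))-F(w(y)-w(z))\big\}\mu_t(\mathrm dy). \tag{17}$$

The integral is nonnegative if $w(z)\ge0$ and nonpositive if $w(z)\le0$. Apply (MP) to $\pm w(z)-\Delta$ for $z\in\Omega$, and to $-w(z)$ for $z\in A$.

(b) Define

$$\Theta(a,b)=F(a)\hat C(a-b)+C(a)\{F(b)-F(b-a)\}.$$

By (3), (4), and (17),

$$\dot h\ge\delta h-\delta\kappa R+\int_B\int\Theta\big(w(z),w(y)\big)\mu_t(\mathrm dy)\mu_t(\mathrm dz). \tag{18}$$

We claim that, for all real $a,b$,

$$\Theta(a,b)\ge F(a)C(a-b), \tag{19}$$

$$\Theta(a,b)+\Theta(b,a)\ge C(a)F(b)+C(b)F(a). \tag{20}$$

Inequality (19) is immediate if $a\le0$ or $a\ge b$. If $0<a<b$, its right-hand side is zero, and (3) gives

$$\Theta(a,b)\ge C(b-a)\{aC(a)-F(a)\}\ge0.$$

For (20), we may assume $a\ge b$. The left-hand side minus the right-hand side is

$$\{F(a)-F(b)\}C(a-b)-C(b)F(a-b)\ge C(b)\{(a-b)C(a-b)-F(a-b)\}\ge0.$$

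By (20), the part of the double integral in (18) with $y\in B$ is at least $hR$. By (19), the remaining part is at least $\int_BF(w)\chi(w)\,\mathrm d\mu_t$, where

$$\chi(a)=\int_{\Omega\setminus B}C(a-w(y))\,\mu_t(\mathrm dy).$$

Both $F$ and $\chi$ are nondecreasing. Hence $F(w)$ and $\chi(w)$ have nonnegative covariance under $\mu_t$ conditioned on $B$. The remaining part is therefore at least $hS/m$, proving (8).

(c) Take $B=\Omega$ and $\kappa=\Delta$ in (8), and apply (MP) to $h-\delta\Delta$. This proves the first bound. The other two follow from this bound and (a) by choosing $A=\{x\}$ and $\phi=\Phi(\cdot,x)$.

□

***Proof of Proposition 3***

Set $\gamma(m)=g(m)/m$. Let $\bar\gamma(m)=J(m)/(1-m)$ be its average over $[m,1]$, with $\bar\gamma(1)=g(1)$. Admissibility gives

$$\gamma\le\bar\gamma\le g(1),\qquad(1-m)\bar\gamma'=\bar\gamma-\gamma\ge0\qquad(0<m<1). \tag{21}$$

Below, these functions are evaluated at $m_t$ unless indicated.

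(a) Let $w$ be the value relative to $A$. Because $w\ge0$ on $A$,

$$\dot m\le S\le(1-m)R. \tag{22}$$

Set $E=h/m$, so that $0\le E\le F(\Delta)$. Inequality (8) with $\kappa=g(m)$ yields

$$\dot E\ge\delta E+(E-\delta\gamma)R+\frac{E(S-\dot m)}m\ge\delta E+(E-\delta\gamma)R. \tag{23}$$

By (21) and (22), $\frac{\mathrm d}{\mathrm dt}\bar\gamma\le(\bar\gamma-\gamma)R$. Therefore,

$$\frac{\mathrm d}{\mathrm dt}(E-\delta\bar\gamma)\ge\delta E+(E-\delta\bar\gamma)R. \tag{24}$$

Consider $D=E-\delta(\bar\gamma)_+$ on the set $\{D>0\}$. Where $\bar\gamma>0$, (24) gives $\dot D\ge\delta E\ge\delta D$. Where $\bar\gamma\le0$, we have $\gamma\le0$, and (23) gives $\dot D=\dot E\ge\delta D$ almost everywhere. By (MP),

$$E\le\delta(\bar\gamma)_+\quad\text{at all times}. \tag{25}$$

We next show that $\bar\gamma$ never becomes positive. Otherwise, since $\bar\gamma(m_0)\le0$, there are $t_0<t_1$ such that $\bar\gamma=0$ at $t_0$ and $\bar\gamma>0$ on $(t_0,t_1]$. We have $D(t_0)=E(t_0)\ge0$ and $R\ge0$. Integrating the linear inequality (24) and using (25), we obtain

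$$0\ge D(t_1)\ge\delta\int_{t_0}^{t_1}E\,\mathrm dt.$$

Thus $E=0$ on this interval, which implies $R=0$ and $\dot m\le0$. This is a contradiction because $\bar\gamma$ is nondecreasing in $m$. Now (25) gives $E\equiv0$, and hence $R\equiv S\equiv0$.

For the last assertion, set $b=-\max_{[0,m_0]}g>0$ and $\omega_0=\delta b/(\delta+L)$. If $z\in B$ and $w(z)>-\omega_0$, the integral in (17) is at least $-L\omega_0$. Consequently,

$$\partial_tw(z)\ge\delta w(z)+\delta b-L\omega_0=\delta\,(w(z)+\omega_0).$$

Since $T=\infty$, (MP) gives $w\le-\omega_0$ on $B$. Hence $\dot m\le-m(1-m)C(\omega_0)$, which implies exponential decay.

(b) We combine a subsolution with a fixed point, as is done for perfect foresight dynamics in [5]. Set $\varepsilon=\bar\gamma(m_0)/2>0$. Define a continuous function $\omega:[0,1]\to(0,\infty)$ by

$$F(\omega(m))=\delta\big\{\bar\gamma(\max\{m,m_0\})-\varepsilon\big\}. \tag{26}$$

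Condition (11) gives $F(\omega)\le\delta g(1)\le F(m_0\varepsilon)$. Thus $\omega\le m_0\varepsilon$. Since $g(1)\le2K$, we also have $\omega\le K$.

In the proof of **Proposition 1**, every Picard iterate is now constant on $B$. Thus $\Phi^\nu$ has a common value $\Phi^\nu_B(t)$ there. Define

$$\tilde\Phi^\nu=\Phi^\nu\ \text{ on }B,\qquad\tilde\Phi^\nu=\min\big\{\Phi^\nu,\ \Phi^\nu_B-\omega(\nu_t(B))\big\}\ \text{ on }A.$$

The last paragraph of that proof provides $(\mu,\Phi)$ satisfying (5), and satisfying (4) with $\tilde\Phi$ in place of $\Phi$. By construction,

$$\dot m\ge m(1-m)C(\omega(m)), \tag{27}$$

so $m_t$ increases to $1$. It remains to show that $\tilde\Phi=\Phi$.

Write $\omega=\omega(m_t)$. Differentiating (26) and using (21) and (27) gives $C(\omega)\dot\omega\ge\delta m(\bar\gamma-\gamma)C(\omega)$. Therefore,

$$\dot\omega\ge mF(\omega)+\delta m\varepsilon-\delta g(m)\ge mF(\omega)+\delta\omega-\delta g(m).$$

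For $x\in A$, set $v(x)=\Phi_B-\Phi(x)$. Equation (5) and $H\ge0$ on $B$ give

$$\partial_tv(x)\le\delta v(x)-\delta g(m)+mF(v(x))+\int_AF\big(v(x)-v(y)\big)\mu_t(\mathrm dy).$$

Hence the bounded function $\xi=\omega-v$ satisfies, wherever $\xi(x)>0$,

$$\partial_t\xi(x)\ge\delta\xi(x)-\int_AF\big(\xi(y)-\xi(x)\big)\mu_t(\mathrm dy).$$

Suppose that $M=\sup_{t\ge0,\,x\in A}\xi>0$. Choose $\lambda\in(0,M)$ with $F(\lambda)<\delta(M-\lambda)$. Whenever $\xi(t,x)>M-\lambda$, its time derivative is at least the positive constant $\delta(M-\lambda)-F(\lambda)$. It then grows without bound, a contradiction. Thus $v\ge\omega$ on $A$, which means $\tilde\Phi=\Phi$.

□

***Proof of Corollaries 1 and 2***

The equality assumed in **Corollary 1** makes $U(\cdot,\mu)$ constant on $B$. Thus the utility conditions in both parts of **Proposition 3** hold. For affine $g$,

$$J(m)=k\,(1-m+m^*\ln m).$$

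This function increases from $-\infty$ on $(0,m^*)$ and decreases to zero on $(m^*,1)$. Its only zero in $(0,1)$ is $\ell(m^*)<m^*$.

For **Corollary 2**, we may assume $\mu_0\ne\mu^*$. Take $A=\{x^*\}$ and

$$b=\min_{z\ne x^*}\{U(x^*,\mu^*)-U(z,\mu^*)\}\in(0,2K].$$

Since $\|\mu-\mu^*\|=2\mu(B)$, condition (1) gives the upper bound in **Proposition 3**(a) with $g(m)=4Km-b$. Take $\varepsilon=\ell(b/(4K))$.

□

***Proof of Proposition 4***

Write $s=\Phi(z)-\Phi(x)$. Double integrals in this proof are with respect to $\mu_t(\mathrm dz)\mu_t(\mathrm dx)$. For any bounded Borel function $\psi$,

$$\int\psi r\,\mathrm d\mu_t=\iint C(s)\{\psi(z)-\psi(x)\}. \tag{28}$$

Set $G(z)=\int F(\Phi(z)-\Phi(y))\,\mu_t(\mathrm dy)$. Differentiating $Q=\iint F(s)$ and using (28) and (5), we obtain

$$\dot Q=\int(H+G+\partial_t\Phi)\,r\,\mathrm d\mu_t=\int(G+\delta\Phi-\delta U)\,r\,\mathrm d\mu_t.$$

The symmetry of $f$ gives $\dot W=\int Ur\,\mathrm d\mu_t$. Hence,

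$$\dot{\mathcal L}=\iint sC(s)+\frac1\delta\iint C(s)\{G(z)-G(x)\}.$$

The first term is at least $Q$ by (3). For $s>0$, the difference $F(\Phi(z)-\Phi(y))-F(\Phi(x)-\Phi(y))$ is nonnegative for all $y$. By convexity, it is at least $F(s)$ when $\Phi(y)\le\Phi(x)$. Thus $G(z)-G(x)\ge\pi(x)F(s)$, proving (14).

Let $T=\infty$. By (9), $\mathcal L$ is bounded, so it converges and $Q$ is integrable. Since $\dot Q$ is bounded, $Q\to0$. Therefore,

$$\lim_{t\to\infty}W(\mu_t)=\lim_{t\to\infty}\mathcal L\ge W(\mu_0).$$

Set $Z(t)=\iint|s|$. Jensen's inequality gives $F(Z)\le2Q$, so $Z\to0$. By (1) and (5), $\partial_t\Phi$ is Lipschitz in time, uniformly in $x$. Also, $\mu_t\le e^{L\tau}\mu_{t+\tau}$ for $\tau>0$. Taylor's formula thus gives, with $c$ independent of $t$ and $\tau$,

$$\iint|\partial_ts|\le\frac{Z(t)+e^{2L\tau}Z(t+\tau)}\tau+c\tau.$$

Letting $t\to\infty$ and then $\tau\to0$ shows that $\iint|\partial_ts|\to0$. By (5),

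$$\delta\iint|U(z,\mu_t)-U(x,\mu_t)|\le\delta Z+\iint|\partial_ts|+2Q\to0.$$

The left-hand side is a weakly continuous function of $\mu_t$ because $f$ is continuous. It vanishes at every limit point, proving the last assertion.

□

***Proof of Proposition 5***

We may assume $\eta\le\eta_0$. Set $B=\{z\in\Omega:|z-x^*|\ge\eta/2\}$. By continuity, compactness, and the strict Nash property, there are $a\in(0,\eta/2)$ and $b>0$ such that, with $A=\{x\in\Omega:|x-x^*|\le a\}$,

$$U(z,\mu)\le U(x,\mu)-b\qquad\text{for }z\in B,\ x\in A,\ d(\mu)\le a/2. \tag{29}$$

Here $A$ and $B$ need not cover $\Omega$. By weak compactness, there is $\beta>0$ such that $W(\mu)\le W(\mu^*)-2\beta$ whenever $a/2\le d(\mu)\le\eta$. Take $\varepsilon<a/2$ so small that $d(\mu_0)\le\varepsilon$ implies $W(\mu_0)\ge W(\mu^*)-\beta$.

Suppose that a solution with $d(\mu_0)\le\varepsilon$ first reaches $d=\eta$ at time $t_1$. Call $t\in[0,t_1]$ *near* if $d(\mu_t)\le a/2$, and *far* otherwise. At near times, $\mu_t(A)\ge1/2$. Let $\tau$ be the Lebesgue measure of the far times, and set $\sigma=\delta^{1/(q+1)}$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants independent of $\delta$, $T$, $\varepsilon$, and the solution.

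*Step 1: The far times have measure $\tau\lesssim\sigma^{-q}$.* Since $\mathcal L(t)\ge\mathcal L(0)\ge W(\mu_0)$, we have $Q\ge\delta\beta$ at far times. Put $\lambda=\beta/(2\Delta)$. The definition of $\pi$ gives $\mu_t(\{\pi\le\lambda\})\le\lambda$. Together with $H\le\delta\Delta$, this yields

$$\int_{\{\pi>\lambda\}}H\,\mathrm d\mu_t\ge\frac{\delta\beta}2$$

at far times. By (15), $CF\gtrsim F^\theta$ on $[0,\Delta]$, where $\theta=1+q/(q+1)$. Applying Jensen's inequality twice in (14), we find at far times that

$$\dot{\mathcal L}\gtrsim\frac\lambda\delta\int_{\{\pi>\lambda\}}H^\theta\,\mathrm d\mu_t\gtrsim\delta^{\theta-1}=\sigma^q.$$

The function $\mathcal L$ is nondecreasing and, by (9), bounded independently of $\delta$. Hence $\tau\lesssim\sigma^{-q}$, or equivalently $\delta\tau\lesssim\sigma$.

*Step 2: The value $w$ relative to $A$ satisfies $(-w)_+\lesssim\sigma$ on $[0,t_1]\times\Omega$.* At near times, $w\ge0$ on $A$ gives

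$$\tfrac12F(-w(y))\le H(y)\le\delta\Delta,$$

and hence the required bound. Equations (17) and (9) also give $|\partial_tw|\le3\delta\Delta$. Every time in $[0,t_1]$ lies within $\tau$ of a near time, because $t=0$ is near. The claim now follows from Step 1.

*Step 3: Many actions in $B$ are attractive only briefly.* Since $d(\mu_{t_1})=\eta$ and $|z-x^*|\le1$, we have $\mu_{t_1}(B)\ge\eta/2$. By (9) and Markov's inequality, the set

$$B'=\{z\in B:F(w(t_1,z))\le4\delta\Delta/\eta\}$$

satisfies $\mu_{t_1}(B')\ge\eta/4$.

Fix $z\in B'$. Where $w(z)>0$, (17) and (29) give $\partial_tw(z)\ge\delta b$ at near times and $\partial_tw(z)\ge-\delta\Delta$ at far times. Integrating the derivative of $(w(z))_+$ from $t$ to $t_1$, we obtain

$$(w(t,z))_++\delta b\,\big|\{s\in[t,t_1]:s\text{ is near},\ w(s,z)>0\}\big|\le(w(t_1,z))_++\delta\Delta\tau\lesssim\sigma,$$

where $|\cdot|$ denotes Lebesgue measure. Thus $(w(z))_+\lesssim\sigma$ on $[0,t_1]$. Including the far times, the times in this interval with $w(z)>0$ have measure $\lesssim\sigma/\delta=\sigma^{-q}$.

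*Step 4: Their relative growth is bounded.* Let $z\in B'$ and $x\in A$. When $w(z)\le0$, we have $\Phi(z)\le\Phi(x)$ and hence $r(z)\le r(x)$. When $w(z)>0$, Steps 2 and 3 give

$$r(z)\le\int C\big(w(z)-w(y)\big)\mu_t(\mathrm dy)\lesssim\sigma^q.$$

Moreover, (15), Jensen's inequality, and (9) give

$$-r(x)\le\int C\big(\Phi(y)-\Phi(x)\big)\mu_t(\mathrm dy)\lesssim H(x)^{q/(q+1)}\lesssim\sigma^q.$$

By Step 3, $\int_0^{t_1}\{r(z)-r(x)\}\,\mathrm dt$ is therefore bounded above by a constant. Equation (4) then gives $p_{t_1}(z)\le Mp_{t_1}(x)$, with $M$ independent of $x$, $z$, $\delta$, $T$, $\varepsilon$, and the solution. Integrating over $B'\times A$ with respect to $\mu_0\otimes\mu_0$ yields

$$\frac\eta8\le\mu_{t_1}(B')\,\mu_0(A)\le M\mu_0(B')\,\mu_{t_1}(A)\le\frac{2M\varepsilon}\eta.$$

This is a contradiction when $\varepsilon<\eta^2/(16M)$.

□

### A.2 Supplementary to Section 4.3

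For the kernel (16), set

$$\psi(z)=f(x^*,x^*)-f(z,x^*)=(z-x^*)^2-V(z)+V(x^*).$$

This function is strictly convex, with $\psi(x^*)=\psi'(x^*)=0$. Hence $x^*$ is a strict Nash equilibrium. A direct calculation gives

$$W(\mu)-W(\mu^*)=\left(\int(z-x^*)\,\mu(\mathrm dz)\right)^2-\int\psi\,\mathrm d\mu.$$

Since $\psi''(x^*)>2$, there are $\kappa,b>0$ and an open interval $N$ containing $x^*$ such that $\psi(z)\ge(1+2\kappa)(z-x^*)^2$ on $N$ and $\psi\ge b$ outside $N$. Set $n=\mu(\Omega\setminus N)$. The Young and Cauchy–Schwarz inequalities give

$$W(\mu)-W(\mu^*)\le-\kappa\int_N(z-x^*)^2\,\mu(\mathrm dz)-n\big\{b-(1+\kappa^{-1})n\big\}.$$

Because $n\to0$ as $d(\mu)\to0$, the right-hand side is negative whenever $d(\mu)$ is positive and sufficiently small.
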